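# Global Guarantees for Stationary Points of Price Optimization Problems with Gross-Substitutes Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for pricing under decision-dependent demand converge to stationary points of a non-convex expected profit, but their convergence theory does not say how much such a point earns. We show that stationarity alone implies a global guarantee. We consider independent buyers with regular demand and a seller who may decline orders. The seller's cost is M$^\natural$-convex, a class that includes matroid constraints, bipartite matching and minimum-cost flows.

Suppose that each buyer segment has its own prices and is offered a single item, follows a multinomial logit model, or has a Poisson size. Then every stationary price vector with positive margins earns at least $1/(1+\kappa)$ of the profit of the best adaptive pricing policy, where $\kappa$ is the largest ratio of two price sensitivities in one segment. The factor is $1/2$ when $\kappa=1$, and this is tight. For any regular segments of fixed size with $m$ buyers in total, the loss is $O(\sqrt m)$, provided that $\kappa$, the number of items and the margins are bounded and the no-purchase probabilities are bounded away from zero. The main tool is a new inequality: in the single-item and Poisson cases, the marginal contributions of all orders sum to at most the expected profit even after each is divided by its probability of being served.

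## 1. Introduction

A posted price changes the distribution of demand. When supply is limited, the expected profit depends on this whole distribution, and it can have many local maxima even if each buyer alone is easy to price.

Two approaches to this difficulty have been studied. The first constructs special prices from a relaxation and proves an approximation ratio for them (Chawla et al., 2010; Yan, 2011; Hikima et al., 2021, 2024). The second applies a general stochastic gradient method to the expected profit itself. Hikima and Takeda (2023) develop the second approach and report that it outperforms their baselines. They describe non-convexity as the cost of generality, aim at a stationary point, and name global optimality as their first open direction.

This leaves the question of how much a stationary point can lose. The question matters beyond any one algorithm. A seller who adjusts prices through small experiments stops when no small change helps, and would like to know what has been given up.

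We answer it for a seller who may decline orders and for whom orders are gross substitutes. Buyers are independent, each segment has its own prices, and demand is regular, meaning that the pricing problem of a single buyer has no spurious stationary point. All prices considered exceed the cost of serving an order on its own. The benchmark $U$ is an upper bound on every static or adaptive pricing policy, and on the optimal auction for a fixed set of single-item buyers.

- If each segment is single-item, logit or Poisson, every stationary point earns at least $U/(1+\kappa)$ (Theorem 9). The factor does not depend on the numbers of items, buyers or resources. It is $1/2$ when sensitivities agree within each segment.
- If all segments have fixed sizes, every stationary point loses at most $4\kappa n\bar w\sqrt{m/\eta}$ (Theorem 11). Here $n$ is the number of items, $\bar w$ the largest margin and $\eta$ the smallest no-purchase probability.
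- For logit segments of fixed size, both bounds hold almost surely at every limit point of a projected stochastic gradient method, from any initial point (Theorem 12).
- The factor $1/2$ is tight. No constant factor holds if orders may need two resources, or if every order must be served (Proposition 13).

The obstacle is that the gradient sees only those demand outcomes in which an order would be served. If these outcomes are rare, the price is tuned to an unrepresentative situation. The usual argument for local optima then loses the reciprocal of the service probability, which can be exponentially large. We remove this loss with a resampling argument (Lemma 5).

**Notation.** Let $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. The $i$-th unit vector is $\mathbf e_i$, and $\mathbf e_0=0$. Inequalities between vectors are componentwise. For a set $S$, we write $S+r$ and $S-r$ for $S\cup\{r\}$ and $S\setminus\{r\}$.

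## 2. Related Works

### 2.1 Price Optimization Problems with Approximation Guarantees

Under a matroid constraint, Chawla et al. (2010) construct posted prices that earn half of the revenue of the optimal auction of Myerson (1981). Yan (2011) improves the ratio to $1-1/e$. For pricing followed by bipartite matching, Hikima et al. (2021) obtain $1/3$, and Hikima et al. (2024) obtain $1-1/e$. Gallego and van Ryzin (1994) show that the price given by a deterministic relaxation has a square-root loss in large markets.

Each of these results concerns one specially constructed price vector. Ours concern all stationary price vectors, and they also cover buyers who choose among several items. We do not improve the ratio $1-1/e$, and Proposition 13 shows that stationary points need not attain it.

### 2.2 Quality of Stationary Points and Local Optima

**Hidden convexity.** Logit revenue is concave in market shares (Li and Huh, 2011), so stationary points are optimal when costs are linear. Miller et al. (2021) and Fatkhullin et al. (2024) give other conditions under which local methods are globally optimal. Our problem has suboptimal strict local maxima, so no such argument applies. Branch and bound solves some non-concave logit problems (Pham and Mai, 2026), but says nothing about their other stationary points.

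**Submodular local search.** Local optima of monotone submodular problems are $1/2$-approximate, both over matroids (Fisher et al., 1978) and in the continuous setting (Hassani et al., 2017). Friggstad and Mahboub (2019) prove such a bound for a deterministic pricing problem in which a move may replace one price by any other. Expected profit is not monotone in prices, and stationarity does not exclude a profitable large change of even one price.

> **Example 1.** One unit is sold at zero cost to two buyers. Buyer 1 orders with probability $p_1$ at price $x_1$. As a function of the second price $z>0$, the profit is
> $$p_1x_1+p_2(z)\big[(1-p_1)z+p_1(z-x_1)^+\big].$$
> It has a convex kink at $z=x_1$ and can have a local maximum on each side. The lower one is the monopoly price of buyer 2, however rarely she is served.

For one unit, distinct prices and one buyer per price, a stationary point is optimal for the order of service it induces. The factor $1/2$ then follows from the classical prophet inequality. Beyond this case, we know of no earlier constant-factor guarantee for all stationary prices of our problem.

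**Ideas used in the proofs.** Splitting the benchmark into a supply term and one term per buyer is standard in prophet inequalities (Alaei, 2014; Dütting et al., 2020). The exchange arguments belong to discrete convex analysis (Murota, 2003). Conditioning a random sample on its optimal basis is a device from randomized linear programming (Clarkson, 1995; Gärtner and Welzl, 2001). The new steps are the inequality of Lemma 5 and its connection to first-order conditions.

## 3. Optimization Problem

### 3.1 Problem Definition

The seller posts a price $x_i$ from an open interval $X_i$ for each item $i\in[n]$. The items are partitioned into $I_1,\dots,I_J$, and $I_j$ is offered to segment $j$. One product offered to two segments counts as two items.

Segment $j$ has either exactly $m_j$ buyers or an independent Poisson number of buyers with mean $m_j$. Let $m=\sum_jm_j$. Each buyer of segment $j$ independently orders item $i\in I_j$ with probability $p_i(x)>0$, or nothing with probability $p_{j0}(x)>0$. These probabilities depend only on the prices in $I_j$. The numbers of orders form the demand vector $\xi\sim D(x)$, with means $\lambda_i=m_jp_i(x)$.

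Serving $y\in\mathbb Z_+^n$ costs $c(y)\in\mathbb R\cup\{+\infty\}$, where $c(0)=0$ and each $c(\mathbf e_i)$ is finite. The seller sees $\xi$ and then chooses which orders to serve. The problem is

$$\text{(P)}\qquad \max_x\ F(x):=\mathbb E_{\xi\sim D(x)}[f(x,\xi)],\qquad f(x,\xi):=\max_{y\in\mathbb Z^n,\ 0\le y\le\xi}\{x^\top y-c(y)\}.$$

A maximizing $y$ is an *optimal plan*. The *margin* of item $i$ is $w_i:=x_i-c(\mathbf e_i)$. We study points of

$$\mathcal X:=\Big\{x\in\prod_iX_i:\ w_i>0\text{ for all }i\Big\}.$$

This excludes the flat regions in which an item is too cheap ever to be served.

### 3.2 Assumptions

> **Assumption 1.** The cost $c$ is M$^\natural$-convex. That is, if $c(y)$ and $c(z)$ are finite and $y_i>z_i$, there is an index $k$, with $k=0$ or $y_k<z_k$, such that
> $$c(y)+c(z)\ge c(y-\mathbf e_i+\mathbf e_k)+c(z+\mathbf e_i-\mathbf e_k).$$

> **Assumption 2.** Each segment $j$ is *regular* in the following sense.
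>
> (i) The probabilities are continuously differentiable, and $\partial p_k/\partial x_i=-\gamma_iH_{ik}(x)$ for $i,k\in I_j$. Here the $\gamma_i$ are positive constants, and $H(x)$ is symmetric and positive definite with nonpositive off-diagonal entries.
>
> (ii) For every $t$, each stationary point of $x\mapsto\sum_{i\in I_j}p_i(x)(x_i-t_i)$ is a global maximizer.

We call a segment *logit* if $X_i=\mathbb R$ and

$$p_i(x)=\frac{e^{\gamma_i(\alpha_i-x_i)}}{1+\sum_{k\in I_j}e^{\gamma_k(\alpha_k-x_k)}}\qquad(i\in I_j).$$

> **Assumption 3.** Each segment has a single item, is logit, or has a Poisson size.

Assumption 1 is the lattice form of the gross substitutes condition (Fujishige and Yang, 2003). Assumption 2(i) is the usual symmetry of random utility models with price sensitivities $\gamma_i$. Assumption 2(ii) concerns one buyer and linear costs only. Assumption 3 is needed for Theorem 9 but not for Theorem 11. We put

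$$\kappa:=\max_j\max_{i,k\in I_j}\gamma_i/\gamma_k .$$

Differences in sensitivity between segments do not affect $\kappa$.

> **Proposition 1.** Every logit segment satisfies Assumption 2. So does every single-item segment with continuous $p_i'<0$ and nondecreasing virtual value $\psi_i(z):=z+p_i(z)/p_i'(z)$.

All proofs are in Appendix A.

### 3.3 Application Examples

The costs below are standard M$^\natural$-convex functions (Murota, 2003, Chapters 2, 6 and 9).

#### 3.3.1 Multiproduct Pricing with Network Fulfillment

One logit segment of $m$ buyers sees a common price list. The cost is that of shipping $y$ through a single-commodity network with integer capacities and convex arc costs. Separable convex costs are a special case. The demand model is that of Hikima and Takeda (2023, Section 3.3.1). Their example differs in that every order is served and economies of scale are allowed.

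#### 3.3.2 Pricing and Matching on a Platform

Each requester, or each group of identical requesters, is a single-item segment. The cost is that of a cheapest assignment of the served requests to vehicles or workers. This is the structure studied by Hikima et al. (2021, 2024).

#### 3.3.3 Sequential Posted Pricing

Each buyer is a single-item segment. The cost is $0$ on the independent sets of a loopless matroid and $+\infty$ elsewhere. By optimality of the greedy algorithm, $F(x)$ is the revenue from visiting buyers in decreasing order of price and making each offer that is still feasible. In this implementation no accepted offer is withdrawn.

### 3.4 Benchmark

For $t\in\mathbb R^n$, let

$$c^*(t):=\sup_{y\in\mathbb Z_+^n}\{t^\top y-c(y)\},\qquad \Pi_j(t):=\sup_{x'\in\prod_iX_i}\ \sum_{i\in I_j}p_i(x')(x'_i-t_i)^+ .$$

Our benchmark is the Lagrangian bound

$$U:=\inf_t\Big\{c^*(t)+\sum_jm_j\Pi_j(t)\Big\}.\tag{1}$$

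> **Proposition 2.** The value $U$ bounds $\sup F$. It also bounds the expected profit of every policy that meets buyers one at a time, quotes prices depending on earlier answers, and chooses the served orders at the end.
>
> Suppose further that all segments are single-item and of fixed size, and that $p_i(z)=\Pr(v_i\ge z)$ for an atomless, integrable valuation $v_i\in X_i$. Then $U$ bounds the expected profit of every Bayesian incentive compatible and interim individually rational mechanism.

## 4. Guarantees for Stationary Points

### 4.1 Preliminaries

The function $F$ has kinks where optimal plans tie. The following definitions allow any way of resolving ties.

> **Definition 1 (Service rule).** A service rule at $x\in\mathcal X$ selects, possibly at random, an optimal plan $y$ for each $\xi$. Its *fill rates* and its *gradient* are
> $$a_i:=\mathbb E[y_i]/\lambda_i,\qquad g:=\mathbb E\big[y+f(x,\xi)\nabla_x\log\Pr(\xi\mid x)\big].$$

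> **Definition 2 (Stationary point).** A point $x\in\mathcal X$ is *stationary* if some service rule has $g=0$. It is *relatively $\varepsilon$-stationary* if some service rule has $|g_i|\le\varepsilon\,\mathbb E[y_i]$ for all $i$.

The vector $g$ is the mean of the gradient estimator of Hikima and Takeda (2023), with $y$ in place of $\nabla_xf$. Keeping a service rule fixed while prices vary gives a differentiable minorant of $F$ that touches it at $x$ and has gradient $g$. Hence every local maximizer in $\mathcal X$ is stationary. For fixed segment sizes, $F$ is a finite maximum of continuously differentiable functions, and the vectors $g$ form its Clarke subdifferential $\partial F(x)$.

Fix $x\in\mathcal X$ and write $f(\xi)=f(x,\xi)$. Let $\xi^{-j}$ be the demand with one buyer of segment $j$ removed. For a Poisson segment, let $\xi^{-j}=\xi$. For $i\in I_j$, define the marginal values

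$$u_i(\xi):=f(\xi+\mathbf e_i)-f(\xi),\qquad \mu_i:=\mathbb E[u_i(\xi^{-j})].$$

> **Lemma 3.** Under Assumption 1, each $u_i$ is nonincreasing and takes values in $[0,w_i]$. If an optimal plan at $\xi$ has $y_i<\xi_i$, then $u_i(\xi-\mathbf e_i)=u_i(\xi)=0$. Every service rule satisfies
> $$a_i\ge\Pr(\xi=\mathbf e_i)/\lambda_i>0,\qquad \lambda_i\mu_i\le w_i\,\mathbb E\big[y_i\mathbf 1\{y_i=\xi_i\}\big].\tag{2}$$

> **Lemma 4.** Under Assumptions 1 and 2, every service rule satisfies, for $i\in I_j$,
> $$g_i=m_j\Big(p_ia_i-\gamma_i\sum_{k\in I_j}H_{ik}\mu_k\Big).\tag{3}$$
> In a logit segment, with $\bar\mu:=\sum_{k\in I_j}p_k\mu_k$, this reads
> $$g_i=\lambda_i\big(a_i-\gamma_i(\mu_i-\bar\mu)\big).\tag{4}$$

### 4.2 An Inequality for Marginal Values and Fill Rates

Submodularity gives the familiar bound $\sum_i\lambda_i\mu_i\le F(x)$. For a single item, however, (3) shows that a stationary price is optimal for the unit cost $x_i-\mu_i/a_i$. We therefore need to control $\mu_i/a_i$, and the next lemma does so without any loss.

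> **Lemma 5.** Suppose that Assumption 1 holds, and let $a$ be the fill rates of any service rule at any $x\in\mathcal X$. There is a vector $b$ with $a_i\le b_i\le1$ such that
> $$\sum_{i=1}^n\frac{\lambda_i\mu_i}{b_i}\le F(x).\tag{5}$$
> In every single-item or Poisson segment, $b_i=a_i$. In every segment $j$, with $q:=\sum_{i\in I_j}p_i$ and $s:=\sum_{i\in I_j}p_ia_i$,
> $$b_i\le a_i+s\quad(i\in I_j),\qquad \sum_{i\in I_j}p_ib_i\le s+s(q-s).\tag{6}$$

The proof samples the market repeatedly. After each round it discards every potential order that would have been served, together with all potential orders of the buyers who were served. An order with discarding probability $b_i$ takes part in $1/b_i$ rounds on average, and it is credited with its marginal value in each of them. The expected credit of a round is at most the expected decrease in the profit obtainable from the remaining orders, so the credits telescope to (5).

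### 4.3 Constant-Factor Guarantee

We evaluate (1) at $t=x-\mu$. The first lemma bounds the supply term, and the next two bound the buyer terms.

> **Lemma 6.** Under Assumption 1, $c^*(x-\mu)\le F(x)$ for every $x\in\mathcal X$.

> **Lemma 7.** Suppose that Assumptions 1 and 2 hold and that a service rule has $g=0$. Then, for every segment $j$,
> $$\Pi_j(x-\mu)\le\sum_{i\in I_j}p_i\mu_i+\kappa\sum_{i\in I_j}p_i\mu_i\Big(\frac1{a_i}-1\Big)\le\kappa\sum_{i\in I_j}\frac{p_i\mu_i}{a_i}.$$

> **Lemma 8.** Suppose that Assumptions 1 and 2 hold, that segment $j$ is logit, and that $|g_i|\le\varepsilon\lambda_ia_i$ on $I_j$ with $0\le\varepsilon<1$. If the numbers $b_i\in(0,1]$ satisfy (6), then
> $$\Pi_j(x-\mu)\le\frac{\kappa e^\varepsilon}{1-\varepsilon}\sum_{i\in I_j}\frac{p_i\mu_i}{b_i}.$$

Lemmas 5–8 give the main result.

> **Theorem 9.** Suppose that Assumptions 1–3 hold. Then every stationary point $x\in\mathcal X$ satisfies
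> $$F(x)\ge\frac{U}{1+\kappa}.$$
> If all segments are logit and $0\le\varepsilon<1$, then every relatively $\varepsilon$-stationary point satisfies
> $$F(x)\ge \frac{U}{1+\kappa e^\varepsilon/(1-\varepsilon)}.$$

In Sections 3.3.2 and 3.3.3 we have $\kappa=1$. With regular valuations as in Proposition 2, every stationary price vector therefore earns at least half of the profit of the optimal auction.

The tolerance cannot be replaced by an absolute one. As all logit prices tend to infinity, both the gradient and the profit tend to zero.

### 4.4 Guarantee for Large Markets

When many buyers share each price, the same choice of $t$ gives an additive bound. Let $\bar w:=\max_iw_i$ and $\eta:=\min_jp_{j0}(x)$.

> **Lemma 10.** Suppose that Assumption 1 holds and that all segments have fixed sizes. For every $x\in\mathcal X$, every service rule and every item $i$,
> $$c^*(x-\mu)+\lambda^\top\mu\le F(x)+\tfrac12\,n\bar w\sqrt{m/\eta},\qquad \lambda_i\mu_i\Big(\frac1{a_i}-1\Big)\le\tfrac72\,\bar w\sqrt m .$$

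> **Theorem 11.** Suppose that Assumptions 1 and 2 hold and that all segments have fixed sizes. Then every stationary point $x\in\mathcal X$ satisfies
> $$F(x)\ge U-4\kappa n\bar w\sqrt{m/\eta}.$$

The bound needs no smoothness or nondegeneracy of the cost. Suppose that $U$ grows linearly in $m$ while $n$, $\kappa$, $\bar w$ and $1/\eta$ stay bounded. Then all stationary points have relative loss $O(m^{-1/2})$, the order known for prices from the deterministic relaxation.

### 4.5 Projected Stochastic Gradient Method for Logit Demand

Let all segments be logit and of fixed size. Define

$$\gamma_0:=\min_i\gamma_i,\qquad R:=\max_j\sum_{i\in I_j}e^{\gamma_i(\alpha_i-c(\mathbf e_i))},\qquad G:=\frac{3+3\log(1+2mR)}{\gamma_0},$$

and let $\mathcal C:=\{x:\ 1/(2\gamma_i)\le w_i\le G\text{ for all }i\}$. Algorithm 1 uses the estimator of Hikima and Takeda (2023) with a constant baseline and without acceleration.

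> **Algorithm 1.** Choose $x^1\in\mathcal C$, a baseline $\delta\in\mathbb R$ and step sizes $\beta_k\ge0$. For $k=1,2,\dots$:
>
> 1. Sample $\xi\sim D(x^k)$ and compute the lexicographically first optimal plan $y$.
> 2. Set $\hat g_i:=y_i+\big(f(x^k,\xi)-\delta\big)\gamma_i(\lambda_i-\xi_i)$ for all $i$.
> 3. Set $x^{k+1}:=\mathrm{proj}_{\mathcal C}(x^k+\beta_k\hat g)$.

> **Theorem 12.** Suppose that Assumption 1 holds, that all segments are logit and of fixed size, and that $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$. Almost surely, every limit point $x$ of Algorithm 1 is stationary and satisfies
> $$F(x)\ge\max\Big\{\frac U{1+\kappa},\ U-4\kappa nG\sqrt{(1+R)m}\Big\}.$$

This theorem concerns limit points and gives no rate of convergence.

## 5. Limits of the Guarantee

In the following instances, each buyer is a separate single-item segment satisfying Assumption 2, so $\kappa=1$.

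> **Proposition 13.**
>
> (a) For every $\varepsilon>0$, there is an instance with two buyers and one unit, satisfying Assumptions 1–3, with a strict local maximizer $x\in\mathcal X$ such that $F(x)\le(\frac12+\varepsilon)\sup F$.
>
> (b) For every integer $L\ge1$, there is an instance with $2L$ unit resources, zero costs and orders that need one or two resources, with a local maximizer $x\in\mathcal X$ such that $F(x)\le\frac9L\sup F$.
>
> (c) Suppose that every order must be served, so that $f(x,\xi)=x^\top\xi-c(\xi)$. For every $\varepsilon>0$, there is an instance with two buyers, satisfying Assumptions 1–3, with a local maximizer $x\in\mathcal X$ such that $F(x)\le\varepsilon\sup F$.

Part (a) shows that $1/2$ is tight even against the best static prices. In part (b), the feasible plans are the integer points of an integral polytope, so ordinary convexity cannot replace Assumption 1. Part (c) explains why (P) lets the seller decline orders.

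## 6. Conclusion

For regular single-item, logit or Poisson demand and a seller with M$^\natural$-convex cost who may decline orders, the first-order condition at positive margins certifies a $1/(1+\kappa)$ fraction of the optimal profit. For regular segments of fixed size, it also certifies a loss of square-root order, with the constants of Theorem 11. Thus the stationary points sought by a general gradient method carry the same kinds of guarantee as prices designed for specific applications.

Three questions remain open. The first is whether Assumption 3 can be dropped from Theorem 9. The second is the best dependence on $\kappa$, and the best constant for logit demand. The third is whether a rescaled gradient method reaches a relatively $\varepsilon$-stationary point in polynomial time when some fill rates are very small.

## Appendix A. Proofs

When one segment $j$ is under discussion, sums run over $I_j$. We then write $p_0=p_{j0}$, and $\underline\gamma$ and $\bar\gamma$ denote its smallest and largest sensitivities. Throughout, $V(y):=x^\top y-c(y)$.

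### A.1 Proof of Proposition 1

For a single item, take $\gamma_i=1$ and $H=-p_i'$. The derivative of $p_i(z)(z-t_i)$ is $|p_i'(z)|(t_i-\psi_i(z))$. It is nonnegative before any of its zeros and nonpositive after it, which gives (ii).

For a logit segment, $H=\operatorname{diag}(p)-pp^\top$, which is positive definite because $p_0>0$. For a real number $P$, the inequality $\sum_ip_i(x')(x_i'-t_i)\le P$ is equivalent to

$$\sum_ie^{\gamma_i(\alpha_i-x_i')}(x_i'-t_i-P)\le P,$$

and the two hold with equality together. The $i$-th summand is largest at $x_i'=t_i+P+1/\gamma_i$. Hence

$$\sum_i\gamma_i^{-1}e^{\gamma_i(\alpha_i-t_i-P)-1}\le P\quad\Longrightarrow\quad\sup_{x'}\sum_ip_i(x')(x'_i-t_i)\le P.\tag{7}$$

A stationary point with value $P$ satisfies $x_i=t_i+P+1/\gamma_i$. The premise of (7) then holds with equality, so the point is a global maximizer. ∎

### A.2 Proof of Proposition 2

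Fix $t$. If a policy serves $y$, its profit is $t^\top y-c(y)$ plus one term for each buyer. That term is her payment, minus $t_i$ if she receives item $i$. The first part is at most $c^*(t)$.

Under a pricing policy, condition on the history and on the prices $x'$ quoted to a buyer of segment $j$. Her term has expectation at most $\sum_ip_i(x')(x'_i-t_i)^+\le\Pi_j(t)$.

Under a mechanism, her interim allocation and payment form an incentive compatible and individually rational mechanism for one buyer. At unit cost $t_i$, such a mechanism earns no more than the supremum over posted prices (Myerson, 1981), which is $\Pi_j(t)$. Summing over buyers and taking the infimum over $t$ proves the claims. ∎

We also record a fact for later use. Under Assumption 2(i), if $t\le x$ for some $x\in\prod_iX_i$, then

$$\Pi_j(t)=\sup_{x'}\sum_ip_i(x')(x'_i-t_i).\tag{8}$$

To see this, replace each $x'_i<t_i$ by $t_i$, which lies in $X_i$. These items then contribute zero, and the probabilities of the other items do not decrease.

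### A.3 Three Facts on Sets of Orders

Let $N$ be a finite set of orders, numbered $1,2,\dots$, each for one item. For $S\subseteq N$, let $\xi(S)$ count the orders for each item. Put

$$W(S):=V(\xi(S)),\qquad \phi(S):=f(\xi(S))=\max_{B\subseteq S}W(B).$$

Suppose that $W(A)$ and $W(B)$ are finite and $r\in A\setminus B$. Then there is an $r'$, either void or in $B\setminus A$, with

$$W(A)+W(B)\le W(A-r+r')+W(B+r-r').\tag{9}$$

Indeed, let $i$ be the item of $r$. If $B\setminus A$ contains an order for $i$, take it as $r'$. Otherwise $\xi_i(A)>\xi_i(B)$, and Assumption 1 supplies an index $k$. If $k=0$, let $r'$ be void. If $k\ne0$, then $B\setminus A$ contains an order for $k$, which we take as $r'$.

Call $\theta\in\mathbb R^n$ *generic* if its entries are linearly independent over $\mathbb Q$. Let $y^\theta(\xi)$ be the unique optimal plan maximizing $\theta^\top y$, and let $a^\theta$ be its fill rates. Let $C(S)$ be the unique subset $B\subseteq S$ that lexicographically maximizes

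$$\widehat W(B):=\Big(W(B),\ \theta^\top\xi(B),\ \sum_{r\in B}2^{-r}\Big).$$

Then $\xi(C(S))=y^\theta(\xi(S))$. Also, $C(S')=C(S)$ whenever $C(S)\subseteq S'\subseteq S$.

**(F1)** *The function $\phi$ is nonnegative, nondecreasing and submodular.*

Only submodularity needs proof. Let $S'\subseteq S$ and $r\notin S$, and put $A=C(S+r)$ and $B=C(S')$. If $r\notin A$, then $\phi(S+r)-\phi(S)=0\le\phi(S'+r)-\phi(S')$. Otherwise (9) gives $\phi(S+r)+\phi(S')\le\phi(S)+\phi(S'+r)$.

**(F2)** *For $r\notin S$, the set $C(S+r)$ is either $C(S)$ or $C(S)+r-r'$, with $r'$ void or in $C(S)$. In particular, an order rejected from a set is rejected from every superset.*

Put $A=C(S+r)$ and $B=C(S)$. If $r\notin A$, then $A=B$. Otherwise (9) gives $A'=A-r+r'\subseteq S$ and $B'=B+r-r'\subseteq S+r$. The last two entries of $\widehat W$ are additive, so $\widehat W(A')+\widehat W(B')\ge\widehat W(A)+\widehat W(B)$ lexicographically. Optimality gives $\widehat W(A')\le\widehat W(B)$ and $\widehat W(B')\le\widehat W(A)$. Both must be equalities, so $A=B'$ by uniqueness.

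**(F3)** *The fill rates of any service rule lie in the closed convex hull of the vectors $a^\theta$.*

For every generic $\theta$, we have $\theta^\top\mathbb E[y]\le\theta^\top\mathbb E[y^\theta]$. Generic vectors are dense, and the vectors $\mathbb E[y^\theta]$ are bounded. So no hyperplane strictly separates $\mathbb E[y]$ from them.

### A.4 Proof of Lemma 3

Fact (F1), applied to a large enough $N$, shows that $u_i$ is nonnegative and nonincreasing. Also $u_i(0)=w_i$. If an optimal plan has $y_i<\xi_i$, it remains feasible at $\xi-\mathbf e_i$. Hence $u_i(\xi-\mathbf e_i)=0$, and so $u_i(\xi)=0$.

At $\xi=\mathbf e_i$, the only optimal plan is $\mathbf e_i$, which gives the first part of (2). For the second part, use the size-biasing identity $\lambda_i\mu_i=\mathbb E[\xi_iu_i(\xi-\mathbf e_i)]$, valid for multinomial and Poisson demand. The integrand vanishes unless $y_i=\xi_i$, and then it is at most $w_iy_i$. ∎

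### A.5 Proof of Lemma 4

Hold the function $f$ fixed. By Lemma 3, it grows at most linearly. Regard $\mathbb E[f(\xi)]$ as a function of the order probabilities, with $p_{j0}=1-\sum_kp_k$. Its derivative in $p_k$ is $m_j\mu_k$, for both fixed and Poisson sizes. By the chain rule,

$$\mathbb E\big[f(\xi)\,\partial_{x_i}\log\Pr(\xi\mid x)\big]=-m_j\gamma_i\sum_kH_{ik}\mu_k .$$

Adding $\mathbb E[y_i]=m_jp_ia_i$ gives (3). Substituting $H=\operatorname{diag}(p)-pp^\top$ gives (4). ∎

### A.6 Proof of Lemma 5

Steps 1–4 treat fixed segment sizes and a rule $y^\theta$. Step 5 removes both restrictions.

Let $N$ consist of all pairs $r=(\ell,i)$, where $\ell$ is a buyer and $i$ is an item offered to her. Write $p_r=p_i$ and $\mu_r=\mu_i$. Let $S\subseteq N$ be the random set of placed orders, and let $S_{-\ell}$ omit the order of buyer $\ell$. For $A\subseteq N$, define

$$\Phi(A):=\mathbb E[\phi(S\cap A)].$$

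Then $\Phi\ge0$ and $\Phi(N)=F(x)$.

**Step 1: conditioning on the served set.** Let $B$ be a possible value of $C(S)$, so that $C(B)=B$. Define

$$Q(B):=\{r=(\ell,i):\ \ell\text{ has no order in }B,\ \ C(B+r)=B\}.$$

For every set $S$ with at most one order per buyer,

$$C(S)=B\iff B\subseteq S\subseteq B\cup Q(B).\tag{10}$$

For the forward direction, each $r\in S\setminus B$ satisfies $B\subseteq B+r\subseteq S$, so $C(B+r)=B$. For the converse, (F2) shows that each $r\in S\setminus B$ is rejected from $S$. Thus $C(S)\subseteq B\subseteq S$, and $C(S)=C(B)=B$.

The right side of (10) restricts each buyer separately. Given $C(S)=B$, the buyers without an order in $B$ are therefore independent, each conditioned on ordering nothing or an element of $Q(B)$. Every $r\in Q(B)$ is placed with conditional probability at least $p_r$. By deleting orders independently with suitable probabilities, we obtain from $S\setminus B$ a set with the unconditional law of $S\cap Q(B)$. Since $\phi$ is nondecreasing,

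$$\mathbb E\big[\phi((S\cap A)\setminus B)\mid C(S)=B\big]\ge\Phi(A\cap Q(B)).\tag{11}$$

**Step 2: one round.** Fix $A\subseteq N$ and let $B=C(S)$. By independence of the buyers,

$$\sum_{r\in A}p_r\mu_r=\mathbb E\sum_{r\in S\cap A}\big(\phi(S)-\phi(S-r)\big).$$

Terms with $r\notin B$ vanish. Remove the elements of $B\cap A$ from $S\cap A$ one at a time. By (F1), removing $r$ lowers $\phi$ by at least $\phi(S)-\phi(S-r)$. The inner sum is thus at most $\phi(S\cap A)-\phi((S\cap A)\setminus B)$. With (11), this gives

$$\sum_{r\in A}p_r\mu_r\le\Phi(A)-\mathbb E\big[\Phi\big(A\cap Q(C(S))\big)\big].\tag{12}$$

**Step 3: repeated rounds.** Let $S^1,S^2,\dots$ be independent copies of $S$. Define

$$A_0:=N,\qquad A_{k+1}:=A_k\cap Q(C(S^{k+1})),\qquad b_r:=\Pr\big(r\notin Q(C(S))\big).$$

Then $\Pr(r\in A_k)=(1-b_r)^k$. Moreover $b_r>0$, since $r$ is served when $S=\{r\}$. Applying (12) conditionally on $A_k$ yields

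$$\sum_{r\in N}(1-b_r)^kp_r\mu_r\le\mathbb E[\Phi(A_k)]-\mathbb E[\Phi(A_{k+1})].$$

Summing over $k\ge0$ gives

$$\sum_{r\in N}\frac{p_r\mu_r}{b_r}\le F(x).\tag{13}$$

**Step 4: the discarding probabilities.** Fix a buyer $\ell$ of segment $j$. Let $\chi_i$ indicate that $(\ell,i)\in C(S_{-\ell}+(\ell,i))$. Put

$$a_{\ell i}:=\mathbb E[\chi_i],\qquad \sigma:=\sum_ip_i\chi_i,\qquad s_\ell:=\mathbb E[\sigma].$$

Given $S_{-\ell}$, the buyer is served with probability $\sigma$. If she is served, none of her orders is in $Q(C(S))$. If she is not served, then $C(S)=C(S_{-\ell})$, and (10) shows that $(\ell,i)\in Q(C(S))$ exactly when $\chi_i=0$. Hence

$$b_{(\ell,i)}=\mathbb E[\chi_i+(1-\chi_i)\sigma].$$

It follows that $a_{\ell i}\le b_{(\ell,i)}\le a_{\ell i}+s_\ell$. With a single item, $(1-\chi_i)\sigma=0$ and $b_{(\ell,i)}=a_{\ell i}$. In general, Jensen's inequality gives

$$\sum_ip_ib_{(\ell,i)}=\mathbb E[\sigma+\sigma(q-\sigma)]\le s_\ell+s_\ell(q-s_\ell).$$

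Over the buyers of the segment, $a_{\ell i}$ averages to $a_i^\theta$ and $s_\ell$ averages to $s$. Let $b_i$ be the average of $b_{(\ell,i)}$. Convexity of $1/b$ turns (13) into (5), and concavity of $s(q-s)$ gives (6).

**Step 5: Poisson segments and general service rules.** Replace each Poisson segment by $M$ buyers who order item $i$ with probability $m_jp_i/M$, and apply Steps 1–4. As $M\to\infty$, the laws of $\xi$ and $\xi^{-j}$ converge in total variation, with bounded second moments. The functions $f$, $u_i$ and $y^\theta$ grow at most linearly, so $F(x)$, $\mu$ and $a^\theta$ converge.

In a replaced segment, $0\le b_i-a_i^\theta\le m_j/M$. Any limit point of the vectors $b$ therefore has $b_i=a_i^\theta$ there, which implies (6). All other conclusions pass to the limit.

Finally, consider the set of pairs $(a,b)$ that satisfy the conclusions of the lemma and the lower bound on $a$ in (2). This set is compact and convex. Its projection onto $a$ contains every $a^\theta$. By (F3), it contains the fill rates of every service rule. ∎

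### A.7 Proof of Lemma 6

For all $y,\xi\in\mathbb Z_+^n$, Lemma 3 gives

$$V(y)\le f(\xi+y)\le f(\xi)+\sum_iy_iu_i(\xi).$$

Since $\xi\ge\xi^{-j}$, we have $\mathbb E[u_i(\xi)]\le\mu_i$. Taking expectations yields $(x-\mu)^\top y-c(y)\le F(x)$. ∎

### A.8 Proof of Lemma 7

A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse (Berman and Plemmons, 1994, Chapter 6). By (3) with $g=0$,

$$\mu_i=\sum_k(H^{-1})_{ik}\frac{p_ka_k}{\gamma_k}\ \le\ d_i:=\sum_k(H^{-1})_{ik}\frac{p_k}{\gamma_k}.$$

We have $p_i-\gamma_i(Hd)_i=0$, so $x$ is stationary for the single-buyer problem with costs $t=x-d$. Monotonicity of $\Pi_j$, Assumption 2(ii) and (8) give

$$\Pi_j(x-\mu)\le\Pi_j(x-d)=\sum_ip_id_i .$$

The matrix $M_{ik}:=p_i(H^{-1})_{ik}p_k$ is symmetric and nonnegative. Since $a_k/a_i+a_i/a_k\ge2$, we have $\sum_{i,k}M_{ik}\le\sum_{i,k}M_{ik}a_k/a_i$. Therefore

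$$\sum_ip_i(d_i-\mu_i)\le\frac1{\underline\gamma}\sum_{i,k}M_{ik}(1-a_k)\le\frac1{\underline\gamma}\sum_{i,k}M_{ik}a_k\Big(\frac1{a_i}-1\Big)\le\frac{\bar\gamma}{\underline\gamma}\sum_ip_i\mu_i\Big(\frac1{a_i}-1\Big).$$

This proves the first inequality. The second follows from $\kappa\ge1$. ∎

### A.9 Proof of Lemma 8

Note that $0<s\le q=1-p_0$. Define

$$\nu:=\frac s{p_0},\qquad Z:=\sum_i\frac{p_i(\nu+a_i)}{b_i},\qquad \Delta:=Z-\nu .$$

**Step 1: a lower bound on $Ze^\Delta$.** Since $\nu=q\nu+s=\sum_ip_i(\nu+a_i)$, we have $\Delta=\sum_ip_i(\nu+a_i)(1-b_i)/b_i\ge0$. By (6), $\nu+a_i\ge q\nu+b_i$. Thus $\Delta\ge\sum_ip_ih(b_i)$, where

$$h(b):=(1-b)(1+q\nu/b)$$

is convex and decreasing. By (6), the mean of the $b_i$ with weights $p_i/q$ is at most $\beta:=s(1+q-s)/q$. Hence $\Delta\ge qh(\beta)$. Direct calculation gives

$$q(1-\beta)=(q-s)(1-s),\qquad 1+\frac{q\nu}\beta\ge1+\frac{q^2}{p_0(1+q)}=\frac1{p_0(1+q)}\ge\frac1{2p_0}.$$

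Also $(1+\nu)(1-s)=1+s(q-s)/p_0\ge1$. Together these give $(1+\nu)\Delta\ge(q-s)/(2p_0)$. Using $e^\Delta\ge1+\Delta$, and $e^{a-1}\le(1+a)/2$ on $[0,1]$, we obtain

$$Ze^\Delta\ge\nu+(1+\nu)\Delta\ge\frac{q+s}{2p_0}\ge\sum_i\frac{p_i}{p_0}e^{a_i-1}.\tag{14}$$

**Step 2: the first-order condition.** By (4), $\gamma_i(\mu_i-\bar\mu)=\omega_ia_i$ with $|\omega_i-1|\le\varepsilon$. Multiplying by $p_i/\gamma_i$ and summing gives $p_0\bar\mu=\sum_ip_i\omega_ia_i/\gamma_i$. Hence

$$\underline\gamma\,\bar\mu\le(1+\varepsilon)\nu,\qquad \bar\gamma\,\mu_i\ge(1-\varepsilon)(\nu+a_i).\tag{15}$$

Let $P:=e^\varepsilon Z/\underline\gamma$ and $t:=x-\mu$. By (15), $\underline\gamma(P-\bar\mu)\ge\Delta\ge0$, so $\gamma_i(P-\bar\mu)\ge\Delta$ for all $i$. Since $e^{\gamma_i(\alpha_i-x_i)}=p_i/p_0$,

$$\sum_i\frac{e^{\gamma_i(\alpha_i-t_i-P)-1}}{\gamma_i}=\sum_i\frac{p_i}{p_0\gamma_i}e^{\omega_ia_i-1-\gamma_i(P-\bar\mu)}\le\frac{e^{\varepsilon-\Delta}}{\underline\gamma}\sum_i\frac{p_i}{p_0}e^{a_i-1}\le P,$$

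where the last step is (14). By (7) and (8), $\Pi_j(t)\le P$. The second part of (15) gives $Z\le\frac{\bar\gamma}{1-\varepsilon}\sum_ip_i\mu_i/b_i$, which completes the proof. ∎

### A.10 Proof of Theorem 9

Take a service rule with $g=0$, and let $b$ be given by Lemma 5. Apply Lemma 7 to the single-item and Poisson segments, where $b=a$. The remaining segments are logit, and we apply Lemma 8 to them with $\varepsilon=0$. With Lemma 6 and (5),

$$U\le c^*(x-\mu)+\sum_jm_j\Pi_j(x-\mu)\le F(x)+\kappa\sum_{i=1}^n\frac{\lambda_i\mu_i}{b_i}\le(1+\kappa)F(x).$$

For the second claim, take the rule from Definition 2 and apply Lemma 8 to every segment. ∎

### A.11 Proof of Lemma 10

**First inequality.** Fix $\xi$ and an optimal plan $y$. Write $u=u(\xi)$ and $u_0=0$. We claim that $y$ maximizes $V(z)-u^\top z$ over $\mathbb Z_+^n$.

A point $y$ with finite value minimizes an M$^\natural$-convex function if no point $y+\mathbf e_i-\mathbf e_k$, with $i,k\in\{0\}\cup[n]$, has a smaller value (Murota, 2003, Theorem 6.26). So it suffices to show that

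$$V(z)\le f(\xi)+u_i-u_k\qquad\text{for }z=y+\mathbf e_i-\mathbf e_k\ge0,\ \ i\ne k,\ \ V(z)\text{ finite}.$$

If $u_k=0$, this follows from $z\le\xi+\mathbf e_i$. If $u_k>0$, an optimal plan $y'$ at $\xi+\mathbf e_k$ has $y'_k=\xi_k+1>z_k$. Assumption 1 gives an index $l$, with $l=0$ or $y'_l<z_l$, such that

$$V(y')+V(z)\le V(y'-\mathbf e_k+\mathbf e_l)+V(y+\mathbf e_i-\mathbf e_l).$$

If $l=i$, the two plans on the right are bounded by $\xi+\mathbf e_i$ and $\xi$, respectively. If $l\ne i$, they are bounded by $\xi$ and $\xi+\mathbf e_i$. In either case the right side is at most $2f(\xi)+u_i$. Since $V(y')=f(\xi)+u_k$, the claim follows.

Lemma 3 gives $u^\top y=u^\top\xi$, so $c^*(x-u(\xi))=f(\xi)-u(\xi)^\top\xi$. The function $c^*$ is convex and nondecreasing, and $\mathbb E[u(\xi)]\le\mu$. Hence

$$c^*(x-\mu)\le F(x)-\mathbb E[u(\xi)^\top\xi].$$

Let $\xi_{j0}$ count the buyers of segment $j$ who order nothing. For $i\in I_j$, we have $\mathbb E[\xi_{j0}u_i(\xi)]=m_jp_{j0}\mu_i$. Therefore

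$$\lambda_i\mu_i-\mathbb E[u_i(\xi)\xi_i]=\mathbb E[u_i(\xi)\zeta_i],\qquad \zeta_i:=p_i\xi_{j0}/p_{j0}-\xi_i .$$

The variable $\zeta_i$ has mean zero and variance $m_j(p_i^2/p_{j0}+p_i)\le m/\eta$. As $0\le u_i\le\bar w$, the last expectation is at most $\bar w\,\mathbb E[\zeta_i^+]\le\frac12\bar w\sqrt{m/\eta}$. Summing over $i$ proves the first inequality.

**Second inequality.** The inequality is a closed convex condition on $a_i$. By (F3), we may therefore assume that the rule is $y^\theta$. Let $Y:=y^\theta_i(\xi)$, so that $1/a_i-1=(\lambda_i-\mathbb EY)/\mathbb EY$. On the event $Y=\xi_i$, we have $\lambda_i-\mathbb EY\le(\lambda_i-\xi_i)^++(Y-\mathbb EY)^+$. By (2),

$$\lambda_i\mu_i\Big(\frac1{a_i}-1\Big)\le\frac{\bar w}{\mathbb EY}\Big(\mathbb E[Y(\lambda_i-\xi_i)^+]+\mathbb E[Y(Y-\mathbb EY)^+]\Big).\tag{16}$$

By (F2), adding an order for $i$ raises $Y$ by $0$ or $1$. Adding any other order lowers $Y$ by $0$ or $1$.

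For the first term, represent each buyer who is offered $i$ by a coin, which decides whether she orders $i$, and an independent decision used otherwise. Condition on everything except the coins. Then $Y$ is nondecreasing in the coins, while $(\lambda_i-\xi_i)^+$ is nonincreasing in them and depends on nothing else. Harris's inequality states that two such functions of independent variables have nonpositive covariance (Boucheron et al., 2013, Chapter 2). Hence

$$\mathbb E[Y(\lambda_i-\xi_i)^+]\le\mathbb EY\cdot\mathbb E[(\lambda_i-\xi_i)^+]\le\tfrac12\sqrt m\ \mathbb EY .$$

For the second term, let $Y_\ell$ be the value of $Y$ after buyer $\ell$ is resampled. Then $|Y-Y_\ell|\le2$, so $(Y^{3/2}-Y_\ell^{3/2})^+\le3\sqrt Y$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

$$\operatorname{Var}(Y^{3/2})\le\sum_\ell\mathbb E\big[((Y^{3/2}-Y_\ell^{3/2})^+)^2\big]\le9m\,\mathbb EY .$$

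Let $Y'$ be an independent copy of $Y$. We have $(Y^{3/2}-Y'^{3/2})^+\ge\sqrt Y\,(Y-Y')^+$. Jensen's inequality in $Y'$ then gives

$$\operatorname{Var}(Y^{3/2})=\mathbb E\big[((Y^{3/2}-Y'^{3/2})^+)^2\big]\ge\mathbb E\big[Y((Y-\mathbb EY)^+)^2\big].$$

By the Cauchy–Schwarz inequality, $\mathbb E[Y(Y-\mathbb EY)^+]\le3\sqrt m\ \mathbb EY$. Substituting both bounds into (16) completes the proof. ∎

### A.12 Proof of Theorem 11

By (1) and Lemmas 7 and 10,

$$U\le c^*(x-\mu)+\lambda^\top\mu+\kappa\sum_{i=1}^n\lambda_i\mu_i\Big(\frac1{a_i}-1\Big)\le F(x)+\tfrac12n\bar w\sqrt{m/\eta}+\tfrac72\kappa n\bar w\sqrt m .$$

The claim follows from $\kappa\ge1$ and $\eta\le1$. ∎

### A.13 Proof of Theorem 12

We use the following special case of Davis et al. (2020, Section 6). Let $F$ be locally Lipschitz and definable in an o-minimal structure, and let $\mathcal C$ be a compact box. Run projected stochastic ascent with the stated step sizes and a bounded estimator whose mean lies in $\partial F(x)$. Then, almost surely, each limit point $x$ has some $g\in\partial F(x)$ in the normal cone of $\mathcal C$ at $x$.

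These conditions hold here. The function $F$ is built from finitely many affine functions and exponentials by arithmetic operations and maxima, so it is definable in the real exponential field. The estimator $\hat g$ is bounded on $\mathcal C$. Its mean is the gradient of a service rule, because $\partial_{x_i}\log\Pr(\xi\mid x)=\gamma_i(\lambda_i-\xi_i)$. It remains to exclude the faces of $\mathcal C$.

**Lower faces.** Suppose that $w_i=1/(2\gamma_i)$. By (2), $\mu_i\le w_ia_i$. Since $\bar\mu\ge0$, (4) gives $g_i\ge\lambda_ia_i/2>0$.

**Upper faces.** Suppose that $w_i=G$. Put $T:=\log(1+2mR)/\gamma_0$, so that $G=3T+3/\gamma_0$. Every item satisfies $p_k\le e^{\gamma_k(\alpha_k-c(\mathbf e_k))}e^{-\gamma_0w_k}$. Hence some order has margin above $T$ with probability at most $mRe^{-\gamma_0T}\le1/2$.

Consider a demand vector with no such order, and let $y$ be an optimal plan for it. Then $y_i=0$. Assumption 1, applied to $\mathbf e_i$ and $y$, gives an index $k$, with $k=0$ or $y_k>0$, such that

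$$w_i+V(y)\le V(\mathbf e_k)+V(y+\mathbf e_i-\mathbf e_k).$$

Here $V(\mathbf e_k)\le T$, so $u_i\ge w_i-T$ at this demand vector. It follows that $\mu_i\ge(G-T)/2=T+3/(2\gamma_0)$. On the other hand,

$$\bar\mu\le\sum_kp_kw_k\le T+Re^{-\gamma_0T}\max_{z\ge0}ze^{-\gamma_0z}\le T+\frac1{2e\gamma_0}.$$

Thus $\gamma_i(\mu_i-\bar\mu)>1\ge a_i$, and $g_i<0$ by (4).

Both signs are incompatible with the normal cone. Every limit point is therefore interior and stationary. On $\mathcal C$ we have $\bar w\le G$ and $\eta\ge1/(1+R)$, so Theorems 9 and 11 give the result. ∎

### A.14 Proof of Proposition 13

For an integer $K\ge2$, consider the following demand on $(0,\infty)$ and its virtual value:

$$p(z):=(1+z^K)^{-(K+1)/K^2},\qquad \psi(z)=\frac{z-Kz^{1-K}}{K+1}.$$

The function $\psi$ is strictly increasing and vanishes at $z_K:=K^{1/K}\in(1,2)$. Thus $zp(z)$ has a unique maximizer $z_K$, with value $\rho_K<z_K$. As $K\to\infty$, we have $z_K\to1$, $\rho_K\to1$ and $Kp(K)\to1$.

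**(a)** There is one unit at zero cost. Buyer 2 has demand $p$. Buyer 1 is logit with $\alpha_1=z_K+1/K$. Let $x_1$ be the unique maximizer of $p_1(z)(z-\rho_K)$. Since $\alpha_1>\rho_K$, we have $x_1\to\alpha_1$ and $p_1(x_1)\to1$ as $\gamma_1\to\infty$. Choose $\gamma_1$ so that $|x_1-\alpha_1|<1/K$ and $p_1(x_1)>1-1/K$.

On the open set $x_1'>x_2'>0$,

$$F(x')=p_1(x_1')x_1'+(1-p_1(x'_1))\,p(x_2')x_2'\le\rho_K+p_1(x_1')(x_1'-\rho_K),$$

with equality only if $x_2'=z_K$. Hence $(x_1,z_K)$ is a strict local maximizer. As $K\to\infty$,

$$F(x_1,z_K)\le x_1\to1,\qquad F(x_1,K)=Kp(K)+(1-p(K))\,p_1(x_1)x_1\to2 .$$

**(b)** There are $L$ left and $L$ right resources. Each resource has one *local* buyer who needs only that resource and is logit with $\alpha=4$ and sensitivity $\gamma$. Each of the $L^2$ left–right pairs has one *pair* buyer who needs both resources and has demand $p$.

Setting all pair prices to $K$ earns at least $K(1-(1-p(K))^{L^2})$, which tends to $L^2$. Fix $K$ so that $\sup F\ge8L^2/9$. Then fix $\epsilon\in(0,1/2)$ with $4L\epsilon<\psi(2)(1-2L\epsilon)$.

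Let $z^*$ be the price at which a local buyer orders with probability $1-\epsilon$. Her virtual value is $3-(1+e^\gamma)/\gamma$ at price $3$ and $z^*-1/(\gamma\epsilon)$ at price $z^*$. Take $\gamma$ so large that $3<z^*<4$, the first value is negative, and the second exceeds $2$.

Let $x$ maximize $F$ over the box with local prices in $[3,z^*]$ and pair prices in $[1/2,2]$. Each resource earns at most $4$, so $F(x)\le8L$. It suffices to show that $x$ is interior to the box.

As a function of one buyer's price $z$, the profit is a constant plus $p_i(z)\,\mathbb E[(z-\tau)^+]$. Here $\tau\ge0$ is the revenue lost from the other orders when her resources are removed. The left derivative is

$$|p_i'(z)|\ \mathbb E\big[(\tau-\psi_i(z))\mathbf 1\{\tau<z\}\big],$$

and the right derivative is the same with $\tau\le z$.

For a local buyer, $\tau\le2$. The right derivative at $3$ is therefore positive, and the left derivative at $z^*$ is negative.

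For a pair buyer, let $E$ be the event that neither of her two local buyers orders. It has positive probability, and $\tau\ge3$ outside it. Given $E$, all other local buyers order with probability at least $1-2L\epsilon$, and then $\tau=0$. Since $\psi(1/2)<0$, the right derivative at $1/2$ is positive. The left derivative at $2$ is at most

$$|p'(2)|\Pr(E)\,\big[4L\epsilon-\psi(2)(1-2L\epsilon)\big]<0 .$$

So $x$ lies on no face of the box, and it is a local maximizer of $F$.

**(c)** Take two logit buyers with $\gamma_1=\gamma_2=1$ and $\alpha_1=2$, and let $c(y)=M(y_1+y_2-1)^+$. Then

$$F(x)=p_1(x_1)x_1+p_2(x_2)\big(x_2-Mp_1(x_1)\big).$$

The first term has its unique maximum, equal to $1$, at $x_1=2$. Choose $\alpha_2$ so that $\max_zzp_2(z)\ge2/\varepsilon$. Letting $x_1\to\infty$ shows that $\sup F\ge2/\varepsilon$ for every $M$.

The maximum of the second term over $x_2$ is attained at a positive price and is continuous in $x_1$. It tends to zero uniformly on $x_1\in[1,3]$ as $M\to\infty$. For large $M$, a maximizer of $F$ on $[1,3]\times\mathbb R$ is therefore interior, lies in $\mathcal X$, and has value at most $2$. ∎
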